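# Greedy approximations for submodular cover with shared and private costs

Claude

*Autonomous unpublished manuscript*

**Abstract** For minimum submodular cover with an integer-valued potential and a submodular cost of curvature $\rho$, the greedy algorithm is known to have ratio at most $\rho H(\gamma)$, where $\gamma$ is the largest gain of one selection. Suppose that the potential is a matroid rank function and that the selections come from a family closed under taking subsets. We show that only the shared part of the curvature is then multiplied by $H(\gamma)$. The remaining part is multiplied by about $\ln H(\gamma)$, and this is tight. For Min-Power Spanning Tree in Digraphs with maximum degree $\Delta$, the greedy star algorithm was known to have ratio at most $2H(\Delta)$. We prove that its worst-case ratio is $H(\Delta)+\ln H(\Delta)+1+o(1)$. We also give a polynomial-time $(H(\Delta-1)+1)$-approximation for $\Delta\ge3$.

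**Keywords** Greedy approximations · Submodular cover · Curvature · Power assignment

## 1 Introduction

Let $E$ be a finite set. A *polymatroid function* on $2^E$ is an increasing submodular function that vanishes at $\emptyset$. Throughout, $f$ and $c$ are polymatroid functions, and $f$ is integer-valued and not identically zero. We write
$$\Delta_Yf(X)=f(X\cup Y)-f(X),\qquad H(k)=\sum_{i=1}^k\frac1i,\qquad x^+=\max\{x,0\},$$
and $d(S)=\sum_{e\in S}d_e$ for a vector $d$. A *cover* is a set $X$ with $f(X)=f(E)$, and $opt$ is the least cost $c(X)$ of a cover.

Let $\mathcal S\subseteq2^E$ contain all singletons and be closed under taking subsets. Its members are called *blocks*. Put
$$\gamma=\max_{S\in\mathcal S}f(S),\qquad\gamma_0=\max_{e\in E}f(e).$$
Thus $\gamma_0=1$ exactly when $f$ is a matroid rank function. Table 1 shows the greedy algorithm GSC with $\mathcal S$ as its ground set. Ties are broken arbitrarily.

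**Table 1** The greedy algorithm on blocks

| Algorithm GSC |
|---|
| Start with $X=\emptyset$. |
| While $X$ is not a cover, add to $X$ a block $S$ with $\Delta_Sf(X)>0$ whose *price* $c(S)/\Delta_Sf(X)$ is least. |
| Return $X$. |

The *curvature* $\rho$ is the minimum of $\sum_{B\in\mathcal B}c(B)/opt$ over the families $\mathcal B$ of blocks whose union is an optimal cover. Extending Wolsey's theorem for linear costs [15], Wan, Du, Pardalos and Wu [14] proved that GSC has ratio at most $\rho H(\gamma)$.

Their application is *Min-Power Spanning Tree in Digraphs*. The input is a connected graph $(V,E)$ with $n$ nodes and maximum degree $\Delta$. Each edge $uv$ stands for two arcs, with positive weights $w(uv)$ and $w(vu)$. The goal is a spanning tree of least power cost, where
$$c(F)=\sum_{u\in V}\max\{w(uv):uv\in F\}$$
and an empty maximum is $0$. The potential is the graphic matroid rank $r$. When the blocks are single edges, we denote the curvature by $\rho_0$; it is at most $\Delta$ and can be arbitrarily close to $\Delta$. When the blocks are all stars, the curvature is at most $2$ and a star of least price can be found in polynomial time. We call GSC with these blocks the *greedy star algorithm*. Its ratio is at most $2H(\Delta)$ [14].

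We ask whether the curvature really multiplies the harmonic number once the ground set has been enlarged in this way. To answer this, we divide the cost of a block into two parts. A *split* of a block $B$ consists of a *shared cost* $q\ge0$ and *private costs* $d_e\ge0$, $e\in B$, such that
$$c(S)\le q+d(S)\quad\text{for all }S\subseteq B,\qquad c(B)=q+d(B).$$
Every block has a split. Take $d_e=c(B)-c(B\setminus\{e\})$ and $q=c(B)-d(B)$. The inequality is then a standard consequence of submodularity [8], and its case $S=\emptyset$ gives $q\ge0$. Splitting the blocks of a family that attains $\rho$ gives $\rho=\sigma+\pi$, where $\sigma\cdot opt$ is the total shared cost and $\pi\cdot opt$ is the total private cost.

Our results are as follows.

1. GSC has ratio at most
$$\sigma H(\gamma)+\pi\bigl(\ln(1+H(\gamma))+H(\gamma_0-1)\bigr)+\rho.\tag{1}$$
This follows from a sharper bound (Theorem 2.1). For $\gamma_0=1$ and fixed positive shared and private costs, the sharper bound is tight up to an additive $o(1)$ as $\gamma\to\infty$.
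2. The worst-case ratio of the greedy star algorithm is $H(\Delta)+\ln H(\Delta)+1+o(1)$ as $\Delta\to\infty$. Over instances of arbitrary degree with $\rho_0\le K$, it is $\ln K+\ln\ln K+O(1)$ (Theorems 2.2 and 3.2).
3. Min-Power Spanning Tree in Digraphs has a polynomial-time algorithm whose ratio is at most $H(K)+1$ for every integer $K\ge2$ with $\rho_0\le K+1$. In particular, the ratio is at most $H(\Delta-1)+1$ for $\Delta\ge3$ (Theorem 4.1). The leading term is optimal unless P = NP.

The best earlier ratios that we know for this problem are $2(1+\ln(n-1))$ [1], $2H(\Delta)$ [14], and $(1.35+\varepsilon)\ln n$. The last follows from the node-weighted Steiner tree algorithm of [4] by making one copy of each node for each power level. For symmetric weights the ratio $3/2+\varepsilon$ is known [3], and we do not improve it.

Different factors for a linear part and the remainder of an objective appear in [12, 16]. The closest result is that of Young [16]. For non-metric facility location, he rounds a linear program so that only the opening cost is multiplied by $H(\gamma)$, whereas Hochbaum's bound for the greedy algorithm [6] multiplies the whole cost. Theorem 2.1 and the example in Section 3 determine how much of this gain the unchanged greedy algorithm already achieves.

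## 2 Submodular cover by blocks

This section proves the general bound and then applies it to facility location and to power assignment.

For $x\ge0$, let $\lambda(x)$ be the unique root $y\ge1$ of
$$y-1-\ln y=x.$$
The function $\lambda$ is increasing. From $\ln y\le y/2$ we get $\lambda(x)\le2(x+1)$. Substituting twice in $\lambda(x)=x+1+\ln\lambda(x)$ gives
$$\lambda(x)=x+\ln x+1+O\Bigl(\frac{\ln x}{x}\Bigr)\qquad(x\to\infty).\tag{2}$$

**Theorem 2.1** *Let $\mathcal B$ be a family of blocks whose union is a cover, and let $\gamma'$ be an integer with $f(B)\le\gamma'$ for all $B\in\mathcal B$. Fix a split of each $B\in\mathcal B$, and let $Q$ and $P$ be the total shared and private costs. For every $0<\beta<1$, the output $X$ of GSC satisfies*
$$c(X)\le\frac{QH(\gamma')+P\ln(1/\beta)}{1-\beta}+PH(\gamma_0-1).$$
*In particular, if $P,Q>0$, then*
$$c(X)\le P\,\lambda\Bigl(\frac{QH(\gamma')}{P}\Bigr)+PH(\gamma_0-1).$$

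*Proof* We begin with the charging argument of [14], written as an integral. Suppose that GSC selects $S_1,\dots,S_k$ at prices $\mu_1,\dots,\mu_k$. Marginal values only decrease as $X$ grows, so $\mu_1\le\dots\le\mu_k$. For $t>0$, let $X(t)$ be the union of the blocks $S_i$ with $\mu_i<t$. Either $X(t)$ is a cover, or the least price at $X(t)$ is at least $t$. In both cases,
$$t\,\Delta_Sf(X(t))\le c(S)\qquad\text{for all }S\in\mathcal S.\tag{3}$$
The cost of $S_i$ is $\mu_i$ times its gain, and the gains of the blocks with $\mu_i\ge t$ add up to $f(E)-f(X(t))$. By the submodularity of $c$ and $f$,
$$c(X)\le\sum_{i=1}^kc(S_i)=\int_0^\infty\bigl(f(E)-f(X(t))\bigr)\,dt\le\sum_{B\in\mathcal B}\int_0^\infty\Delta_Bf(X(t))\,dt.\tag{4}$$

Fix $B\in\mathcal B$ with split $(q,d)$. Put $g(t)=\Delta_Bf(X(t))$, and call $\int_0^\infty g(t)\,dt$ the *charge* of $B$. List the private costs of $B$ as $d_1\ge d_2\ge\cdots$, and continue the list with zeros. For $i\ge1$, define
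$$a_i=\max\Bigl\{t:\sum_{j=1}^i(t-d_j)^+\le q\Bigr\}.$$
Constraints of this form are familiar from dual fitting for facility location [7]. Clearly $a_1\ge a_2\ge\dots\ge0$. Let $\nu(t)$ be the number of pairs $(e,l)$ with $e\in B$, $l\in\{1,\dots,\gamma_0-1\}$ and $lt<d_e$. Then
$$\int_0^\infty\nu(t)\,dt=d(B)H(\gamma_0-1).$$
We prove two claims.

1. For every $t>0$,
$$g(t)\le\nu(t)+|\{i\le\gamma':t\le a_i\}|.$$
2. For every positive integer $m$,
$$(1-\beta)\sum_{i=1}^ma_i\le qH(m)+d(B)\ln(1/\beta).$$

For the first claim, add the elements of $B$ to $X(t)$ one at a time, and let $z_e$ be the increase of $f$ caused by $e$. Then $z_e\in\{0,\dots,\gamma_0\}$ and $z(B)=g(t)$. By submodularity, $z(S)\le\Delta_Sf(X(t))$ for all $S\subseteq B$. The set $S=\{e\in B:tz_e>d_e\}$ is a block, because $\mathcal S$ is closed under subsets. So (3) gives
$$\sum_{e\in B}(tz_e-d_e)^+=tz(S)-d(S)\le c(S)-d(S)\le q.\tag{5}$$

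For each $e$ with $z_e\ge1$, let $\nu_e$ be the number of $l\in\{1,\dots,z_e-1\}$ with $lt<d_e$. Form a list $L_e$ consisting of one entry $d_e$ and $z_e-1-\nu_e$ zeros. We verify that
$$\sum_{x\in L_e}(t-x)^+\le(tz_e-d_e)^+.\tag{6}$$
If $d_e\le t$, then $\nu_e=0$ and both sides equal $tz_e-d_e$. If $d_e>t$, the left side is $(z_e-1-\nu_e)t$. When this is positive, we have $\nu_e+1\le z_e-1$. The definition of $\nu_e$ then gives $(\nu_e+1)t\ge d_e$, and (6) follows.

Concatenate the lists $L_e$. The resulting list has length $i$, where $g(t)-\nu(t)\le i\le g(t)\le\gamma'$, and its $j$-th largest entry is at most $d_j$. By (5) and (6), $\sum_{j\le i}(t-d_j)^+\le q$. Hence either $i=0$ or $t\le a_i\le\dots\le a_1$. This proves the first claim.

For the second claim, put $\varphi(x)=d_{\lceil x\rceil}$ for $x>0$. This function is nonincreasing and has integral $d(B)$. We discard the most expensive fraction $\beta$ of the first $i$ elements:
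$$q\ge\int_0^i(a_i-\varphi(x))^+dx\ge\int_{\beta i}^i(a_i-\varphi(x))\,dx=(1-\beta)\,i\,a_i-i\int_\beta^1\varphi(is)\,ds.$$
By monotonicity,
$$\sum_{i\ge1}\varphi(is)\le\int_0^\infty\varphi(xs)\,dx=\frac{d(B)}s.$$
Dividing the former inequality by $i$ and summing, we obtain
$$(1-\beta)\sum_{i=1}^ma_i\le qH(m)+\int_\beta^1\frac{d(B)}{s}\,ds,$$
which is the second claim.

By the two claims, the charge of $B$ is at most
$$d(B)H(\gamma_0-1)+\sum_{i=1}^{\gamma'}a_i\le d(B)H(\gamma_0-1)+\frac{qH(\gamma')+d(B)\ln(1/\beta)}{1-\beta}.$$
Summing in (4) proves the first bound. For the second, let $y=\lambda(QH(\gamma')/P)$ and $\beta=1/y$. The fraction in the first bound becomes $P(y-1)/(1-1/y)=Py$. □

To obtain (1), take $\gamma'=\gamma$ and $\beta=1/(1+H(\gamma))$, and use $\ln(1+H(\gamma))\le H(\gamma)$.

Our first application is non-metric facility location. Here $E$ is the set of admissible facility–client pairs, and $f(X)$ counts the clients that occur in $X$. The cost $c(X)$ is the opening cost of the facilities that occur in $X$ plus the connection cost of the pairs in $X$. A block is a set of pairs with a common facility. Then $\gamma_0=1$, and GSC is Hochbaum's algorithm [6]. If some solution has opening cost $Q>0$ and connection cost $P>0$, the greedy solution costs at most
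$$P\,\lambda\Bigl(\frac{QH(\gamma)}P\Bigr)=QH(\gamma)+P\ln\frac{QH(\gamma)}P+P+o(1),\tag{7}$$
where the expansion is for fixed $P,Q$ and $\gamma\to\infty$. The classical bound is $(Q+P)H(\gamma)$.

We turn to Min-Power Spanning Tree in Digraphs. Deleting an edge from a star strictly lowers its cost. So a selected star has no edge whose deletion preserves its gain, and the greedy star algorithm returns a tree.

Let $T^*$ be an optimal tree with $\sum_{e\in T^*}c(e)=\rho_0\cdot opt$, and choose a root. For each node $u$ with children, let $B_u$ be the star joining $u$ to them. It has the split
$$q_u=\max_{uv\in B_u}w(uv),\qquad d_{uv}=w(vu).$$
Let $W$ be the total weight of the arcs of $T^*$ directed from parent to child. Each node is the center of at most one of these stars and a leaf of at most one. Therefore
$$Q\le opt,\qquad P\le opt,\qquad W+P=\rho_0\cdot opt.\tag{8}$$
This is the decomposition used in [14]. Of its two units of curvature, one is private.

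**Theorem 2.2** *For $\Delta\ge2$, the greedy star algorithm has ratio at most $\lambda(H(\Delta-1))$. For every integer $K\ge\rho_0$, its ratio is also at most $\lambda(H(3K))+6$.*

*Proof* Root $T^*$ at a leaf, so that each $B_u$ has at most $\Delta-1$ edges. The first bound follows from (8) and Theorem 2.1 with $\gamma_0=1$, $\gamma'=\Delta-1$ and $\beta=1/\lambda(H(\Delta-1))$.

For the second bound, fix $B=B_u$ and keep the notation of the preceding proof. Let $w_1\ge w_2\ge\cdots$ be the weights of the arcs from $u$ to its children, followed by zeros. Let $t_i$ be the supremum of the $t>0$ with $g(t)\ge i$, or $0$ if there is none. The charge of $B$ is $\sum_it_i$. Since $\nu(t)=0$, the first claim gives $t_i\le a_i$.

Suppose that $g(t)\ge i$, and put $m=\lceil i/3\rceil$. There is a set $R\subseteq B$ of $i$ edges such that $\Delta_Sr(X(t))=|S|$ for all $S\subseteq R$. Delete from $R$ the $m-1$ edges $uv$ of largest $w(uv)$, and then the $m-1$ remaining edges of largest $w(vu)$. At least $m$ edges are left, and any $m$ of them form a star of cost at most $w_m+md_m$. By (3), $t\le w_m/m+d_m$. Hence $t_i\le w_m/m+d_m$, and the charge of $B$ is at most
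$$\sum_{i=1}^{3K}a_i+3\sum_{m>K}\Bigl(\frac{w_m}{K}+d_m\Bigr).$$
Now sum over all $u$. By (8) and the second claim with $\beta=1/\lambda(H(3K))$, the first terms total at most $\lambda(H(3K))\cdot opt$. The second terms total at most $3(W/K+P)\le6\cdot opt$. □

## 3 Tightness of the greedy bounds

This section shows that the term $\ln H$ and the constant following it are attained, both in (7) and in the first bound of Theorem 2.2. The two constructions use the same numbers.

**Lemma 3.1** *Let $q>0$, and let $k$ be a positive integer. Put $h=H(k)$ and $y=\lambda(qh)$, and for $1\le j\le k$ put*
$$\delta_j=\frac1{jh},\qquad b_j=\max\Bigl\{\frac qj,\ \frac{y}{(j+1)h}\Bigr\}.$$
*Then $\sum_j\delta_j=1$, and the following hold.*

(a) *If $J\subseteq\{1,\dots,k\}$ has largest element $i$, then $b_i|J|\le q+\delta(J)$.*

(b) *For fixed $q$ and $k\to\infty$, we have $\sum_jb_j\ge y-O((\ln h)^2/h)$.*

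*Proof* If $b_i=q/i$, part (a) follows from $|J|\le i$. Otherwise, since the integrand below is nondecreasing,
$$h\sum_{j\in J}(b_i-\delta_j)\le\sum_{j=1}^i\Bigl(\frac y{i+1}-\frac1j\Bigr)^+\le\int_0^{i+1}\Bigl(\frac y{i+1}-\frac1x\Bigr)^+dx=y-1-\ln y=qh.$$

For (b), let $m=\lceil h\rceil\le k$. Use the first term in the definition of $b_j$ for $j\le m$, and the second for $j>m$. This gives
$$\sum_{j=1}^kb_j\ge qH(m)+\frac yh\bigl(H(k+1)-H(m+1)\bigr)\ge y-\Bigl(\frac yh-q\Bigr)H(m+1)-\frac q{m+1}.$$
Finally, $y/h-q=(1+\ln y)/h=O((\ln h)/h)$ and $H(m+1)=O(\ln h)$. □

Fix $0<\eta<1$, and consider facility location with clients $1,\dots,k$. A main facility has opening cost $q$ and serves client $j$ at cost $\delta_j$. Each client $j$ also has a facility of its own, with opening cost $(1-\eta)b_j$, which serves only $j$ and does so for free.

Take any block at the main facility, and let $J\ne\emptyset$ be its set of uncovered clients. By Lemma 3.1(a), its price exceeds that of the own facility of client $\max J$. So GSC never uses the main facility, and it pays $(1-\eta)\sum_jb_j$. The main facility alone is a solution with $Q=q$ and $P=1$, and here $\gamma=k$. By Lemma 3.1(b) and scaling, (7) is tight up to an additive $o(1)$ for all fixed $P,Q>0$.

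For power assignment we need $P$ and $Q$ to be close to $opt$ at the same time. We achieve this by nesting the example, so that the private costs of one level are the shared costs of the next.

**Theorem 3.2** *As $\Delta\to\infty$, the worst-case ratio of the greedy star algorithm over instances of maximum degree at most $\Delta$ is*
$$H(\Delta)+\ln H(\Delta)+1+O\Bigl(\frac{(\ln\ln\Delta)^2}{\ln\Delta}\Bigr).$$
*As $K\to\infty$, its worst-case ratio over instances with $\rho_0\le K$ is $\ln K+\ln\ln K+O(1)$. Both statements hold for every tie-breaking rule.*

*Proof* The upper bounds follow from Theorem 2.2 and (2). Since $\rho_0\le\Delta$, it suffices to prove the first lower bound. Apply Lemma 3.1 with $q=1$ and $k=\Delta-2$. For large $\Delta$ we have $y\le2h$, so $b_j\le1$ for all $j$.

Take a complete $k$-ary tree with levels $0,\dots,L$. Give the root the scale $s=1$, and give the $j$-th child of a node $v$ the scale $\delta_js(v)$. The scales on each level add up to $1$. The instance has three kinds of edges.

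- *Tree edges.* Each arc that leaves $v$ along an edge of the tree has weight $s(v)$.
- *Path edges.* A path with $k+1$ new nodes hangs from each tree node. Its arcs, including the two that attach it, have weight $\varepsilon$.
- *Bypasses.* The tree edge from $v$ to its $j$-th child $v'$ has a bypass, which joins a new node on the path of $v$ to a new node on the path of $v'$. Both of its arcs have weight $(1-\eta)b_js(v)/2$. The bypasses are chosen to have no common endpoints.

The maximum degree is at most $k+2=\Delta$. Choose $\varepsilon$ so that $2\Delta\varepsilon$ is less than every other weight. Then any star containing a tree edge or a bypass has price greater than $2\varepsilon$. The path edges form a forest and cost $2\varepsilon$ each. So the algorithm first selects all path edges and nothing else.

We show by induction that every later selection is a single bypass. Suppose that $X$ consists of all path edges and some, but not all, bypasses. Call a tree edge *open* if its bypass is not in $X$. Let $\tau$ be the least cost of a bypass outside $X$. This bypass has gain $1$ and price $\tau$.

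The next selected star contains no edge of gain zero. It is therefore either a single new bypass or a set of open tree edges at some tree node $v$. Consider a star of the latter kind, and let $J$ be the set of indices of the children of $v$ in it. If $J\ne\emptyset$ and $i=\max J$, the edges to these children cost
$$s(v)(1+\delta(J))\ge s(v)\,b_i\,|J|>\tau|J|.$$
Here we used Lemma 3.1(a) and the fact that the edge to the $i$-th child is open. The star may also contain the edge from $v$ to its parent $u$. If $v$ is the $j$-th child of $u$, this edge adds $1$ to the gain and at least $s(u)\ge b_js(u)>\tau$ to the cost. In every case the price of the star exceeds $\tau$, so it is not selected.

The output thus contains all bypasses. As they have no common endpoints, it costs at least $(1-\eta)L\sum_jb_j$. On the other hand, the tree edges and path edges form a spanning tree of cost $L+1+N\varepsilon$, where $N$ is the number of new nodes. Let $\varepsilon\to0$, and then $\eta\to0$ and $L\to\infty$. It follows that the worst-case ratio is at least $\sum_jb_j$. Lemma 3.1(b) and (2) complete the proof. □

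## 4 Min-power spanning tree by local search

This section removes the term $\ln H$ by allowing a new star to replace earlier edges. We use Rosenthal's potential [11] in a local search, following Traub and Zenklusen [13] for Steiner trees and Gupta, Lee and Li [5] for set cover. The same harmonic sums occur in Grandoni's analysis of randomized rounding for symmetric weights [3].

**Theorem 4.1** *Min-Power Spanning Tree in Digraphs with rational weights has a deterministic polynomial-time algorithm whose ratio is at most $H(K)+1$ for every integer $K\ge2$ with $\rho_0\le K+1$.*

*Proof* Assume $n\ge3$. We run the procedure below for each $K=2,\dots,n-1$ and return the cheapest tree. Since $\rho_0\le n-1$, larger values of $K$ need not be considered.

For $F\subseteq E$, let $N_F(v,t)$ be the number of edges $vx\in F$ with $w(vx)\ge t$. Define
$$\Phi(F)=\sum_{v\in V}\int_0^\infty H(N_F(v,t))\,dt.$$
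The function $\Phi$ is subadditive, and $c(F)\le\Phi(F)\le H(n)c(F)$. Give each edge $uv$ of a spanning tree $T$ the length
$$s_T(uv)=\int_0^{w(uv)}\frac{dt}{N_T(u,t)}+\int_0^{w(vu)}\frac{dt}{N_T(v,t)}.$$
For $R\subseteq T$ we have $s_T(R)=\sum_v\int_0^\infty N_R(v,t)/N_T(v,t)\,dt$, where $0/0=0$. Moreover, $H(m)-H(m-j)\ge j/m$ for $0\le j\le m$. Hence
$$s_T(T)=c(T),\qquad\Phi(T\setminus R)\le\Phi(T)-s_T(R).\tag{9}$$

Give each arc $vx$ the length $\ell(vx)=w(vx)/K+w(xv)$. By the concavity of the harmonic numbers, $H(m)\le H(K)-1+m/K$ for all integers $m\ge0$. So, if $S$ is a star with center $v$ and $w(vx)\le q$ for all $vx\in S$, then
$$\Phi(S)=\int_0^qH(N_S(v,t))\,dt+\sum_{vx\in S}w(xv)\le(H(K)-1)q+\sum_{vx\in S}\ell(vx).\tag{10}$$

Given $T$ and a set $A$ of arcs, form an undirected multigraph from the edges of $T$, with lengths $s_T$, and one new edge of length $\ell(a)$ for each $a\in A$. Let $M(A)$ be the length of its minimum spanning tree, and put $\operatorname{sav}(A)=c(T)-M(A)$. Let $T_t$ and $A_t$ consist of the old and the new edges of length at most $t$. Kruskal's algorithm gives $M(A)=\int_0^\infty(n-1-r(T_t\cup A_t))\,dt$. Since $M(\emptyset)=c(T)$,
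$$\operatorname{sav}(A)=\int_0^\infty\Delta_{A_t}r(T_t)\,dt.$$
Thus $\operatorname{sav}$ is increasing and subadditive.

A *move* is a pair $(v,q)$, where $q$ is the weight of an arc leaving $v$. Let $A(v,q)$ be the set of arcs that leave $v$ and have weight at most $q$. The *profit* of the move is
$$\operatorname{sav}(A(v,q))-(H(K)-1)q.$$
The move replaces $T$ by a tree attaining $M(A(v,q))$. This tree has the form $(T\setminus R)\cup S$, where $S$ is a star at $v$. By (9), (10) and subadditivity, $\Phi$ decreases by at least the profit.

The procedure starts from a minimum spanning tree for the edge costs $c(e)$. It makes moves as long as some move has profit greater than $c(T)/(2n^3)$. Initially $\Phi(T)\le\sum_{e\in T}c(e)\le\rho_0\cdot opt\le n\cdot opt$, and always $\Phi(T)\ge opt$. Each move multiplies $\Phi$ by at most $1-1/(2n^3H(n))$. So there are $O(n^3\log^2n)$ moves, each found with at most $2|E|$ minimum spanning tree computations.

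Suppose now that $\rho_0\le K+1$, and let $T$ be the final tree. Root $T^*$ at a node of largest power. Then (8) holds, and in addition $P\le(1-1/n)\,opt$. Let $A^*$ be the set of arcs of $T^*$ from parent to child. It forms a spanning tree of length $W/K+P$ and lies in the union of the sets $A(u,q_u)$. Therefore
$$c(T)-\frac WK-P\le\operatorname{sav}(A^*)\le\sum_u\operatorname{sav}(A(u,q_u))\le(H(K)-1)Q+\frac{c(T)}{2n^2}.$$
Since $K\ge2$ and $W+P\le(K+1)\,opt$,
$$\frac WK+P=\frac{W+P}K+\Bigl(1-\frac1K\Bigr)P\le\Bigl(2-\frac1{2n}\Bigr)opt.$$
Combining these inequalities with $Q\le opt$ and $H(K)+1\le n$ yields
$$\Bigl(1-\frac1{2n^2}\Bigr)c(T)\le\Bigl(H(K)+1-\frac1{2n}\Bigr)opt\le\Bigl(1-\frac1{2n^2}\Bigr)(H(K)+1)\,opt.$$
This proves the theorem. □

Taking $K=\Delta-1$ gives the ratio $H(\Delta-1)+1$ for $\Delta\ge3$. The theorem also gives a bound in terms of the asymmetry $\theta=\max w(uv)/w(vu)$. Parameters of this kind were used for edge-cover problems in [9, 10]. We have $W\le\theta P$, so $\rho_0\le\theta+1$ by (8). Hence the ratio is at most $H(\lceil\theta\rceil)+1$ for $\theta>1$, whatever the degrees are.

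Finally, we check that the leading terms are optimal. Chlebík and Chlebíková [2] proved that there is a constant $C$ such that, for every sufficiently large $b$, it is NP-hard to approximate minimum dominating set within $\ln b-C\ln\ln b$ in graphs of maximum degree at most $b$. Given a large integer $K$, put $b=\lfloor K/\ln K\rfloor$, and let $G$ be such a graph with $N$ nodes.

Make two copies $v'$ and $v''$ of each node $v$. Join all the nodes $v'$ by a path whose arcs have weight $1/K$. Whenever $u$ equals $v$ or is adjacent to it, add an edge with $w(u'v'')=1$ and $w(v''u')=1/K$. In this instance $\Delta$, $\theta$ and $\rho_0$ are all at most $K$.

A spanning tree of cost $z$ yields a dominating set of size at most $z$, namely the nodes $u$ for which $u'$ has power $1$. Conversely, a dominating set of size $z$ satisfies $N\le(b+1)z$, and it yields a spanning tree of cost at most
$$z+\frac{2N}K=\Bigl(1+O\Bigl(\frac1{\ln K}\Bigr)\Bigr)z.$$
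So, unless P = NP, every polynomial-time algorithm has ratio at least $\ln K-O(\ln\ln K)$ on these instances. In particular, the greedy star algorithm of [14] is, without any change, optimal among polynomial-time algorithms up to a factor $1+o(1)$ as $\Delta\to\infty$, unless P = NP.
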